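# FROM THE HAHN–BANACH THEOREM TO CONES WITH COUNTABLY MANY FACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an extended sublinear function on a real Banach space $X$ a Hahn–Banach function if every continuous linear functional that it dominates on a closed subspace has a continuous dominated extension to $X$. We ask which convex cones are the effective domains of such functions. In finite dimensions they are exactly the countably generated cones. This also identifies the barrier cones of the closed convex sets in $\mathbb R^n$ whose linear images are all closed. In any Banach space, the domain is finite dimensional or has nonempty interior in a closed subspace of finite codimension. When $X^*$ is separable and every face of the cone is cut out by finitely many continuous linear equations, the cone is such a domain if and only if it has countably many faces, each of one of these two kinds. Neither hypothesis can be dropped, and the first leads to a characterization of Asplund spaces.

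**Key words.** Hahn–Banach theorem, extended sublinear function, Farkas lemma, face, barrier cone, Asplund space

**AMS subject classifications.** 46A22, 46A55, 46B22, 52A20, 90C25

## 1. Introduction

The Hahn–Banach theorem was proved in the late 1920s for finite-valued majorants. In optimization, constraints are encoded by the value $+\infty$, and for majorants taking this value the theorem can fail even in the plane. Anger and Lembcke [1] gave extension criteria for a given functional. Dinh, Goberna, López, and Mo [5] obtained from their Farkas lemmas a criterion for a given closed subspace $M$. For a lower semicontinuous (lsc) extended sublinear function $S$, the statement

$$(E_M)\qquad \text{every }\ell\in M^*\text{ with }\ell\le S|_M\text{ has an extension }x^*\in X^*\text{ with }x^*\le S$$

holds if and only if $\partial S(0)+M^\perp$ is weak\*-closed [5, Theorem 4.2]. They credit this equivalence to M. Volle. They also show that no such condition needs checking when $S$ is continuous at the origin, but then $S$ is finite everywhere. This raises a question: *where may $S$ be infinite, if $(E_M)$ is to hold for every closed subspace $M$?*

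The closest earlier results known to us are finite dimensional. Mirkil [10] proved that the indicator function of a closed convex cone has this property exactly when the cone is polyhedral. Klee [8] showed that a closed convex set has closed projections exactly when it has no flat asymptote, and this describes the possible sets $\partial S(0)$. Barrier cones that are closed, or open away from the origin, were studied by Bair [2]. We know of no earlier description of the possible domains, even in $\mathbb R^3$.

The answer is governed by countability. Consider the following statements about a convex cone $K$ in a Banach space $X$:

(a) $K=\operatorname{dom}S$ for some $S$ satisfying $(E_M)$ for every closed subspace $M$.

(b) $K$ has countably many faces, and each is finite dimensional or has nonempty interior in a closed subspace of finite codimension.

We prove that (b) always implies (a). The converse holds if $X^*$ is separable and each face of $K$ is its intersection with a closed subspace of finite codimension. Both hypotheses are automatic in finite dimensions. For example, an open circular cone in $\mathbb R^3$, together with the origin and a set of its boundary rays, satisfies (a) exactly when that set is countable. The set may be dense. On the other hand, the closed circular cone is the domain of no such function.

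We also show that the converse fails without either hypothesis. For cones with uncountably many faces outside this setting, we obtain necessary conditions and examples, but not a classification.

After the preliminaries, section 3 shows that the extension property forces relative continuity in every Banach space. Section 4 counts the faces. Section 5 constructs the functions, proves the characterization, and applies it to barrier cones, to the stable Farkas lemma, and to polyhedral Banach spaces. Section 6 treats the two hypotheses.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, and "countable" includes "finite." A *sublinear function* is a subadditive, positively homogeneous $S:X\to\mathbb R\cup\{+\infty\}$ with $S(0)=0$. For $x\in\operatorname{dom}S$,
$$\partial S(x)=\{x^*\in X^*:x^*\le S,\ x^*(x)=S(x)\}.$$
The indicator function of a set $A$ is $i_A$.

**DEFINITION 2.1.** *A sublinear function is a* Hahn–Banach (HB) function *if it satisfies $(E_M)$ for every closed subspace $M$.*

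This property is preserved by restriction to a closed subspace and by addition of a continuous linear functional.

*Remark.* On $\mathbb R^2$, let $S(x,t)=x^2/t$ for $t>0$, $S(0,0)=0$, and $S=+\infty$ elsewhere. For $M=\mathbb R\times\{0\}$, the functional $ax$ extends to $ax-a^2t/4\le S$, so $(E_M)$ holds. However, $(E_M)$ fails for $i_{\operatorname{dom}S}$, which is the case $\eta=0$ of the stable statement $(b_9)$ in [5]. Thus $(b_9)$ is strictly stronger than $(E_M)$, although [5, Theorem 4.2] lists it as equivalent. We use only the part of that theorem quoted in the introduction.

A *cone* is a convex cone containing $0$, not necessarily closed. For a cone $K$, put $L_K=K-K$ and let $\operatorname{ri}K$ be the interior of $K$ in $L_K$. Then $\operatorname{ri}K+K\subset\operatorname{ri}K$. We call $K$ *relatively solid* if $L_K$ is closed and $\operatorname{ri}K\neq\emptyset$.

A *face* of $K$ is a subcone $F$ such that $x,y\in K$ and $x+y\in F$ imply $x,y\in F$. A face that meets the relative interior of a subcone of $K$ contains that subcone. A face is *exposed* if it equals $K\cap\ker u^*$ for some $u^*\in X^*$ that is nonnegative on $K$.

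**DEFINITION 2.2.** *A face of $K$ is* finitely exposed *if it equals $K\cap H$ for a closed subspace $H$ of finite codimension.*

Exposed faces are finitely exposed. In finite dimensions all faces are, since $F=K\cap L_F$.

**DEFINITION 2.3.** *A cone $K$ is* admissible *if, for every closed subspace $M$, the cone $K\cap M$ is relatively solid and its span has finite dimension or finite codimension in $M$.*

Every finite-dimensional cone is admissible.

**LEMMA 2.4.** (i) *The faces of an admissible cone $K$ are relatively solid, and their relative interiors partition $K$. The span of a finitely exposed face has finite dimension or finite codimension in $X$.*

(ii) *If every face of a cone $K$ is relatively solid, with span of finite dimension or finite codimension in $X$, then $K$ is admissible.*

*Proof.* (i) Let $F$ be a face and $Y=\operatorname{cl}L_F$. The span of $K\cap Y$ is closed and contains $L_F$, so it is $Y$. By density there are $x,y\in F$ with $x-y\in\operatorname{ri}(K\cap Y)$. Then $x\in\operatorname{ri}(K\cap Y)$, and therefore $F=K\cap Y$.

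Given $x\in K$, consider the face $F=\{y\in K:\lambda x-y\in K\text{ for some }\lambda>0\}$. Taking $y\in\operatorname{ri}F$ gives $\lambda x=y+(\lambda x-y)\in\operatorname{ri}F$, so $x\in\operatorname{ri}F$. Two faces whose relative interiors meet contain each other. The last assertion follows from the definitions.

(ii) Given $M$, the set $F=\{y\in K:z-y\in K\text{ for some }z\in K\cap M\}$ is a face containing $K\cap M$. As in (i), some $z\in M$ lies in $\operatorname{ri}F$. Hence $K\cap M=F\cap M$ has nonempty interior in $L_F\cap M$. □

We shall use three standard facts.

**(P1)** A proper lsc convex function on a Banach space is continuous at each core point of its domain, and along each segment in its domain. A proper convex function bounded above near one point is continuous on the interior of its domain [13, Chapter 2].

**(P2)** If a sublinear function is finite and continuous at a point of a closed subspace $M$, then $(E_M)$ holds. This is the sum rule $\partial(S+i_M)(0)=\partial S(0)+M^\perp$ [13, Theorem 2.8.7].

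**(P3)** For closed subspaces $M,L$, the sum $M+L$ is closed if and only if $(M\cap L)^\perp=M^\perp+L^\perp$ [4, Theorem 2.16]. In that case, continuous linear functionals on $M$ and $L$ that agree on $M\cap L$ have a common extension in $X^*$.

## 3. From the Hahn–Banach theorem to continuity

Our first result is a partial converse to the sufficiency of continuity. It requires no separability.

**THEOREM 3.1.** *Let $S$ be an HB function on $X$, with domain $K$. Then $S$ is lsc, $K$ is admissible, and $S|_{L_K}$ is continuous on $\operatorname{ri}K$. In particular, $K$ is finite dimensional or has nonempty interior in a closed subspace of finite codimension.*

The proof rests on two lemmas.

**LEMMA 3.2.** *An HB function $S$ is lsc. For each $x\in K=\operatorname{dom}S$, the set $\partial S(x)$ is nonempty, and the directional derivative $S'(x;\cdot)$ is an HB function with domain $K-\mathbb R_+x$.*

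*Proof.* If $x\ne0$ and $c$ is real with $-S(-x)\le c\le S(x)$, the functional $tx\mapsto tc$ is dominated by $S$. Extending these functionals, and the zero functional on $\{0\}$, gives
$$S(x)=\sup\{x^*(x):x^*\le S\},$$
with attainment on $K$. This proves the first two claims.

For $x\in K$, put
$$T(y)=S'(x;y)=\inf_{t>0}\,[S(y+tx)-tS(x)].$$
This function lies between any element of $\partial S(x)$ and $S$. It is sublinear, has domain $K-\mathbb R_+x$, and satisfies $T(y+sx)=T(y)+sS(x)$ for real $s$.

Let $\ell\in M^*$ satisfy $\ell\le T|_M$. If $x\in M$, then $\ell(x)=S(x)$. Otherwise extend $\ell$ to $M+\mathbb Rx$ by this equality. In both cases $\ell\le T\le S$ on $M+\mathbb Rx$. An extension dominated by $S$ belongs to $\partial S(x)$, so it is dominated by $T$. □

**LEMMA 3.3.** *If the domain $K$ of an HB function $S$ is dense in $X$, then $K=X$.*

*Proof.* The graph of $S|_K$ is the $G_\delta$ set
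$$\operatorname{epi}S\setminus\bigcup_{k\ge1}\big(\operatorname{epi}S+(0,1/k)\big),$$
so it is a Baire space. For large $n$, the function
$$S_n=\sup\{x^*:x^*\le S,\ \|x^*\|\le n\}$$
is finite and $n$-Lipschitz. By Lemma 3.2, the closed graphs of these functions cover the graph of $S|_K$. Hence one of them contains a relative neighborhood of a point $(x,S(x))$ of that graph.

For $y\in K$, the function $S$ is continuous on $[x,y]$, so it agrees with this $S_n$ on an initial part of the segment. Consequently,
$$S'(x;y-x)\le n\|y-x\|\qquad(y\in K).$$
Now $K-x$ is dense, and $S'(x;\cdot)$ is lsc by Lemma 3.2. Thus $S'(x;\cdot)$ is finite everywhere, and $x$ is a core point of $K$. By (P1) it is an interior point. A dense convex set with nonempty interior is the whole space. □

*Proof of Theorem* 3.1. Write $L=L_K$. Since restrictions of HB functions are HB functions, Lemma 3.2 and (P1) reduce the proof to showing that $K$ is relatively solid and that $L$ has finite dimension or finite codimension.

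*Step* 1. *If $Y$ is the closed span of a countable subset of $K$, then $K\cap Y$ has nonempty interior in $Y$.*

We use the customary series construction of a nonsupport point. Take a dense sequence $(y_n)$ in $K\cap Y$ and numbers $t_n>0$ with $\sum t_n(\|y_n\|+|S(y_n)|)<\infty$. Put $x=\sum t_ny_n$. By lower semicontinuity, $x$ and all the vectors $x-t_ny_n$ belong to $K$.

The domain of $(S|_Y)'(x;\cdot)$ therefore contains every $\pm y_n$, and is dense in $Y$. By Lemmas 3.2 and 3.3 it equals $Y$. Now (P1) applies.

*Step* 2. *The cone $K$ is relatively solid.*

Each point of $\operatorname{cl}L$ lies in a subspace $Y$ as in Step 1, and that step gives $Y\subset L$. So $L$ is closed.

We claim that $K-\mathbb R_+x=L$ for some $x\in K$. Otherwise we can choose $x_n\in K$ inductively so that
$$-x_{n+1}\notin K-\mathbb R_+z_n,\qquad z_n=x_1+\dots+x_n.$$
Let $Y$ be their closed span. By Step 1, for some $n$ a linear combination of $x_1,\dots,x_n$ is interior to $K\cap Y$ in $Y$. Adding nonnegative multiples of these vectors shows that $z_n$ is interior too. Then $z_n-\varepsilon x_{n+1}\in K$ for small $\varepsilon>0$, a contradiction. The claim and (P1) give $x\in\operatorname{ri}K$.

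*Step* 3. *The subspace $L$ has finite dimension or finite codimension.*

Suppose not. Restrict $S$ to the closed span of a point of $\operatorname{ri}K$, an independent sequence in $L$, and a sequence $(w_n)$ independent modulo $L$. We may thus assume that $X$ is separable.

By Mazur's theorem [11, Theorem 1.20], a continuous convex function on a nonempty open convex subset of a separable Banach space has a point of Gâteaux differentiability. Let $z\in\operatorname{ri}K$ be such a point for $S|_L$. Then $S'(z;\cdot)=z^*+i_L$ for $z^*\in\partial S(z)$, so $i_L$ is an HB function. This means that $(M\cap L)^\perp=M^\perp+L^\perp$ for every closed subspace $M$. By (P3), every sum $M+L$ is closed.

A classical construction, going back to Mackey, rules this out. Take an infinite biorthogonal system $(e_n,e_n^*)$ in $L$, and define $B:L\to X$ by
$$Bx=\sum_n\varepsilon_ne_n^*(x)w_n,\qquad \varepsilon_n>0,\quad\sum_n\varepsilon_n\|e_n^*\|\|w_n\|<1.$$
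The subspace $M=\{x+Bx:x\in L\}$ is closed. Its image in $X/L$ is the range of a compact operator of infinite rank, so it is not closed. Hence $M+L$ is not closed. □

## 4. From the Hahn–Banach theorem to countably many faces

**THEOREM 4.1.** *If $X^*$ is separable, the domain of an HB function on $X$ has only countably many finitely exposed faces.*

The reason is that subdifferentials along such a face are as large as possible in the transverse directions.

**LEMMA 4.2.** *Let $S$ be sublinear with domain $K$, and let $F=K\cap H$ be a face, where $H$ is a closed subspace of finite codimension. Assume $(E_Y)$ for every closed subspace $Y\supset H$. If $x_0^*\le S$, then*
$$D=\{v^*\in L_F^\perp:x_0^*+v^*\le S\}$$
*has nonempty norm interior in $L_F^\perp$.*

*Proof.* We use induction on $k=\operatorname{codim}H$. If $k=0$, then $K=F$ and $D=L_F^\perp$.

Let $k>0$. The image of $K$ in $X/H$ contains no line through the origin: if $y,y'\in K$ and $y+y'\in H$, then $y,y'\in F$. This image is therefore contained in a half-space. So there is a nonzero $u^*\in H^\perp$ that is nonnegative on $K$. Put $Y=\ker u^*$.

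By induction, the set $D_Y$ associated with $S|_Y$ and $x_0^*|_Y$ has nonempty interior in the annihilator of $L_F$ in $Y^*$. Restriction maps $L_F^\perp$ continuously onto this annihilator. By $(E_Y)$, the inverse image of $D_Y$ is $D+\mathbb Ru^*$, which thus has nonempty interior in $L_F^\perp$.

The set $D$ is closed and $D-\mathbb R_+u^*\subset D$. Hence
$$D+\mathbb Ru^*=\bigcup_{n\ge1}(D+nu^*),$$
and Baire's theorem finishes the proof. □

*Proof of Theorem* 4.1. Let $S$ be the function. Fix countable dense sets $Z\subset X$ and $Z'\subset X^*$. Let $\mathcal N$ consist of the spans of finite subsets of $Z$ and the common kernels of finite subsets of $Z'$. This family is countable, and it contains a topological complement of every closed subspace $L$ of finite dimension or finite codimension. Indeed, in the first case the restrictions of $Z'$ span $L^*$, and in the second the image of $Z$ spans $X/L$.

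Let $F$ be a finitely exposed face. By Theorem 3.1 and Lemma 2.4, we can choose $N\in\mathcal N$ with $X=L_F\oplus N$, and then $a\in Z$ in the nonempty open set $\operatorname{ri}F+N$. Give $F$ the label $(a,N)$, and let $x_F$ be the point of $\operatorname{ri}F\cap(a+N)$. It suffices to show that each label is used countably often.

Choose $x_0^*\in\partial S(x_F)$. The set $D$ of Lemma 4.2 satisfies $x_0^*+D\subset\partial S(x_F)$. Restriction is an isomorphism from $L_F^\perp$ onto $N^*$. Therefore
$$O_F=\operatorname{int}_{N^*}\{x^*|_N:x^*\in\partial S(x_F)\}\ne\emptyset.$$

Suppose that $F$ and $G$ have the same label and $\eta\in O_F\cap O_G$. Then $x_F-x_G\in N$, and monotonicity of $\partial S$ gives
$$(\xi-\eta)(x_F-x_G)\ge0\qquad(\xi\in O_F).$$
Since $O_F$ is a neighborhood of $\eta$, we get $x_F=x_G$, and so $F=G$. Thus distinct faces with the same label give disjoint nonempty open subsets of the separable space $N^*$. □

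*Remark* 4.3. If $\dim X<\infty$, admissibility is automatic. For each face other than the smallest one, $K\cap(-K)$, the proof uses $(E_M)$ only for subspaces containing the nonzero point $x_F$. So in finite dimensions, the domain $K$ of a sublinear function has countably many faces as soon as $(E_M)$ holds whenever $M\cap K\neq\{0\}$.

## 5. From countably many faces to the Hahn–Banach theorem

We come to the main result.

**THEOREM 5.1.** *For a cone $K$ in a Banach space $X$, consider three conditions:*

$(a_1)$ *$K$ is the domain of an HB function.*

$(b_1)$ *$K$ is admissible and has countably many faces.*

$(b_2)$ *$K$ has countably many faces, each relatively solid with span of finite dimension or finite codimension in $X$.*

*Then*
$$(b_2)\Rightarrow(b_1)\Rightarrow(a_1).$$
*If $X^*$ is separable and every face of $K$ is finitely exposed, the three conditions are equivalent.*

*Moreover, under $(b_1)$, if $T$ is lsc, sublinear, and finite on $K$, then $T+i_K$ is the pointwise limit of a decreasing sequence of HB functions with domain $K$.*

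We first describe the construction. Let $K$ be admissible. Let $\varphi:K\to\mathbb R_+$ be positively homogeneous, with continuous restriction to the relative interior of each face. Define
$$S_\varphi(x)=\inf\Big\{\sum_{i=1}^m\varphi(x_i):m\ge1,\ x_i\in K,\ \sum_{i=1}^mx_i=x\Big\}.$$
This is a nonnegative sublinear function with domain $K$. A functional is dominated by $S_\varphi$ exactly when it is dominated by $\varphi$ on $K$.

To extend functionals, we use the facial reduction of Borwein and Wolkowicz [3], continued transfinitely. (For related lexicographic descriptions of cones, see [7].) Given a closed subspace $M$, we define decreasing closed subspaces $Y_\alpha\supset M$ such that $F_\alpha=K\cap Y_\alpha$ is a face. Start with $Y_0=X$ and take intersections at limit ordinals. Write $L_\alpha=L_{F_\alpha}$. It has finite dimension or finite codimension in $Y_\alpha$, so $M+L_\alpha$ is closed.

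Stop if $M\cap\operatorname{ri}F_\alpha\ne\emptyset$. Otherwise, separation in $L_\alpha$ followed by (P3) gives $u_\alpha^*\in M^\perp$ that is positive on $\operatorname{ri}F_\alpha$, and we put
$$Y_{\alpha+1}=Y_\alpha\cap\ker u_\alpha^*.$$
The faces decrease strictly, so this *reduction of $M$* stops at some ordinal $\gamma$.

Two conditions on $\varphi$ will let us retrace the reduction. In both, $x^*,u^*\in X^*$.

**(A)** If $F$ is a face, $u^*\ge0$ on $F$, and $x^*\le\varphi$ on $F\cap\ker u^*$, then $x^*-\lambda u^*\le\varphi$ on $F$ for all large $\lambda$.

**(B)** If $x^*\le\varphi$ on the intersection of a nonempty chain of faces, then $x^*\le\varphi$ on some member of the chain.

**LEMMA 5.2.** *Under* (A), *the function $S_\varphi$ satisfies $(E_M)$ whenever a reduction of $M$ stops after finitely many steps. Under* (A) *and* (B), *it is an HB function.*

*Proof.* Let $\ell\in M^*$ satisfy $\ell\le S_\varphi|_M$. Since $S_\varphi\le\varphi$ on $K$, (P1) shows that $S_\varphi|_{L_\gamma}$ is continuous on $\operatorname{ri}F_\gamma$, a set that meets $M$. By (P2), $\ell|_{M\cap L_\gamma}$ has a dominated extension to $L_\gamma$. By (P3), $\ell$ then has an extension in $X^*$ that is dominated by $\varphi$ on $F_\gamma$.

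Let $\alpha$ be the least ordinal for which some extension of $\ell$ is dominated by $\varphi$ on $F_\alpha$. All the reducing functionals vanish on $M$, so (A) shows that $\alpha$ is not a successor. If $\gamma$ is finite or (B) holds, $\alpha$ is not a nonzero limit ordinal either. Hence $\alpha=0$. □

Next let $G_1,G_2,\dots$ be a countable family of distinct faces, and put $\Omega=\bigcup_n\operatorname{ri}G_n$. For nonzero $x\in\operatorname{ri}G_n$, set
$$d(x)=\min\{\|x\|,\operatorname{dist}(x,L_{G_n}\setminus G_n)\},\qquad \psi(x)=\frac{n\|x\|^2}{d(x)},\tag{5.1}$$
where $\operatorname{dist}(x,\emptyset)=+\infty$. Put $\psi(0)=0$. On $\operatorname{ri}G_n$, the function $\psi$ is continuous, positively homogeneous, and at least $n\|\cdot\|$.

**LEMMA 5.3.** *If $\varphi\ge\varepsilon\psi$ on $\Omega$ for some $\varepsilon>0$, then* (A) *and* (B) *hold with their conclusions restricted to points of $\Omega$.*

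*Proof.* Fix $x^*$. It is dominated by $\varphi$ on $\operatorname{ri}G_n$ whenever $n\varepsilon\ge\|x^*\|$. So only finitely many $G_n$ need attention. Recall that a face meeting $\operatorname{ri}G_n$ contains $G_n$.

For (A), consider one of these $G_n$ contained in $F$. If $u^*$ vanishes on $G_n$, the hypothesis gives the inequality there. Otherwise put $c=\|u^*|_{L_{G_n}}\|>0$. For nonzero $x\in\operatorname{ri}G_n$, the open ball of $L_{G_n}$ with center $x$ and radius $d(x)$ lies in $G_n$. Hence $u^*(x)\ge c\,d(x)$, and
$$\varphi(x)+\lambda u^*(x)\ge\frac{\varepsilon\|x\|^2}{d(x)}+\lambda c\,d(x)\ge2\sqrt{\varepsilon\lambda c}\,\|x\|.$$
For large $\lambda$, independent of $x$, this is at least $x^*(x)$.

For (B), consider the finitely many $G_n$ on whose relative interior $x^*\le\varphi$ fails. None lies in the intersection of the chain. So some member of the chain contains none of them, and it misses all their relative interiors. □

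*Proof of Theorem* 5.1. $[(b_2)\Rightarrow(b_1)]$ This is Lemma 2.4(ii).

$[(b_1)\Rightarrow(a_1)]$ We prove the approximation statement, which gives $(a_1)$ on taking $T=0$. After subtracting a continuous linear minorant, assume $T\ge0$. List all faces in (5.1), so that $\Omega=K$, and put $\varphi_k=T+\psi/k$. By (P1), $\varphi_k$ has continuous restriction to the relative interior of each face. Lemmas 5.2 and 5.3 show that $S_{\varphi_k}$ is an HB function. These functions decrease with $k$, and
$$T\le S_{\varphi_k}\le T+\psi/k\quad\text{on }K.$$

$[(a_1)\Rightarrow(b_2)]$ Under the additional hypotheses, this follows from Theorem 3.1, Lemma 2.4(i), and Theorem 4.1. □

Up to closure, the domains can be described in every Banach space.

**COROLLARY 5.4.** *A closed cone $C\subset X$ is the closure of the domain of an HB function if and only if it is relatively solid and $L_C$ has finite dimension or finite codimension.*

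*Proof.* Necessity follows from Theorem 3.1. Conversely, $\{0\}\cup\operatorname{ri}C$ is dense in $C$, has at most two faces, and satisfies $(b_2)$. □

**COROLLARY 5.5 (finite dimensions).** *For a cone $K\subset\mathbb R^n$, the following are equivalent:*

$(a_3)$ *$K$ is the domain of an HB function.*

$(a_4)$ *$K$ is the barrier cone $\{x:\sup_{y\in D}\langle y,x\rangle<\infty\}$ of a nonempty closed convex set $D$ whose linear images are all closed.*

$(b_3)$ *$K$ has countably many faces.*

$(b_4)$ *$K$ is the convex conical hull of a countable set.*

*Proof.* Theorem 5.1 gives $(a_3)\Leftrightarrow(b_3)$.

An lsc sublinear function is the support function of $D=\partial S(0)$. By the criterion from [5] quoted in the introduction, it is an HB function exactly when $D+N$ is closed for every subspace $N$. This gives $(a_3)\Leftrightarrow(a_4)$.

Under $(b_3)$, choose a countable dense subset of the relative interior of each face. Their union generates $K$. Under $(b_4)$, a relative interior point of a face $F$ is a positive combination of finitely many generators, and $F$ is the smallest face containing them. There are only countably many such finite sets. □

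The same condition governs the stable Farkas lemma for consistent linear equations, a special case of statement $(b_1)$ in [5, Theorem 3.1].

**COROLLARY 5.6 (stable Farkas lemma).** *A nonempty convex set $C\subset\mathbb R^n$ is the convex hull of a countable set if and only if it is the domain of a proper lsc convex function $f$ with the following property. For every $m$, every affine $g:\mathbb R^n\to\mathbb R^m$ with $0\in g(C)$, every linear functional $x^*$, and every $\beta\in\mathbb R$,*
$$\big(g(x)=0\Rightarrow f(x)-x^*(x)\ge\beta\big)\iff\big(\exists y^*:\ f-x^*+y^*\circ g\ge\beta\big).$$

*Proof.* The property says that each affine minorant of $f$ on an affine subspace meeting $C$ extends to a global affine minorant.

Put $K=\mathbb R_+(C\times\{1\})$. Proper convex functions with domain $C$ correspond to sublinear functions with domain $K$ through $f=S(\cdot,1)$. The subspaces $M$ with $M\cap K\ne\{0\}$ are the spans of $A\times\{1\}$, where $A$ is an affine subspace meeting $C$. So the property is exactly $(E_M)$ for these $M$.

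Finally, $K$ is countably generated exactly when $C$ is the convex hull of a countable set. Apply Remark 4.3, Corollary 5.5, and the lower semicontinuity of HB functions. □

In infinite dimensions, closed domains reflect the geometry of the space. A cone has a *bounded base* if some $t^*\in X^*$ dominates the norm on it. A norm has a *countable boundary* if it is the pointwise maximum of a sequence of continuous linear functionals. By results of Fonf (see [6]), the separable spaces having such an equivalent norm are exactly the isomorphically polyhedral ones, and the infinite-dimensional ones contain $c_0$.

**COROLLARY 5.7.** *Let $X$ be infinite dimensional, with $X^*$ separable. Some infinite-dimensional closed cone with a bounded base is the domain of an HB function on $X$ if and only if $X$ has an equivalent norm with a countable boundary. In particular, there is such a cone in $c_0$, but none in $\ell_2$.*

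*Proof.* Let $K$ be such a cone, with $t^*$ as above. By Theorem 3.1, $Y=L_K\cap\ker t^*$ is closed and has finite codimension. For $e\in\operatorname{ri}K$, the set $\{y\in Y:e\pm y\in K\}$ is the unit ball of an equivalent norm $|\cdot|$ on $Y$.

For each exposed face $F\ne K$, choose an exposing functional $u_F^*$ with $u_F^*(e)=1$. Then $|u_F^*(y)|\le|y|$ on $Y$. If $|y|=1$, one of $e\pm y$ belongs to $K\setminus\operatorname{ri}K$, hence to such a face $F$, and $|u_F^*(y)|=1$. By Theorem 4.1, the functionals $\pm u_F^*$ form a countable boundary. Adding finitely many coordinates with the maximum norm gives the required norm on $X$.

Conversely, write $X=Y\times\mathbb R$, with $\|y\|=\max_n y_n^*(y)$ on $Y$, and put
$$K=\{(y,t):(1+1/n)y_n^*(y)\le t\text{ for all }n\}.$$
This cone is closed and has nonempty interior. Its nonzero points satisfy $\|y\|<t$. So it has a bounded base, and near each nonzero point all but finitely many constraints hold automatically.

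Thus the set $I$ of constraints active at a nonzero point is finite. That point is interior to the face $F_I$ where these constraints are equalities, relative to the subspace they define. Active sets intersect under addition. Choosing a nonzero point with smallest active set therefore shows that every nonzero face is such an $F_I$. Hence $(b_2)$ holds. □

## 6. The two hypotheses and a characterization of Asplund spaces

A Banach space is *Asplund* if each of its separable closed subspaces has a separable dual. For binary sequences, $s\preceq\sigma$ means that $s$ is an initial segment of $\sigma$. We write $\sigma|n$ for the initial segment of length $n$, and $s\wedge s'$ for the longest common initial segment.

**THEOREM 6.1.** *The following are equivalent for a Banach space $X$:*

$(a_5)$ *$X$ is Asplund.*

$(b_5)$ *For every HB function on $X$, each separable closed subspace contains only countably many exposed rays of its domain.*

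*If $X$ is not Asplund, $(b_5)$ fails for a domain all of whose faces are exposed. Consequently, the equivalence in Theorem 5.1 fails in every separable space with nonseparable dual.*

*Proof.* $[(a_5)\Rightarrow(b_5)]$ Restrict the function to the subspace and apply Theorem 4.1.

$[(b_5)\Rightarrow(a_5)]$ Suppose that $X$ is not Asplund. Write $X=Y\times\mathbb R$, with the equivalent norm $\|y\|+|t|$. Then $Y$ has a separable closed subspace with nonseparable dual. Stegall's theorem [12, Theorem 1], followed by norm-preserving extension, gives vectors $y_s\in Y$ indexed by finite binary sequences, and functionals $y_\sigma^*\in Y^*$ indexed by infinite ones, such that
$$\|y_s\|\le\tfrac54,\qquad\|y_\sigma^*\|\le1,\qquad|y_\sigma^*(y_s)-\mathbf 1_{s\preceq\sigma}|\le\tfrac14.$$
Put
$$z_\sigma=\sum_{n\ge1}2^{-n}y_{\sigma|n},\qquad p_\sigma=(z_\sigma,1),\qquad u_\sigma^*(y,t)=y_\sigma^*(tz_\sigma-y).$$
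If $\sigma\wedge\tau$ has finite length $k$, then $\|p_\sigma-p_\tau\|\le\frac52\,2^{-k}$ and $u_\sigma^*(p_\tau)\ge\frac12\,2^{-k}$. So the $p_\sigma$ are distinct, they form a compact set $P$, and
$$u_\sigma^*(p_\sigma)=0,\qquad u_\sigma^*(p_\tau)\ge\tfrac15\|p_\sigma-p_\tau\|.$$
The function $h=\inf_\sigma u_\sigma^*$ is superlinear and $2$-Lipschitz, and it vanishes on $P$. The triangle inequality gives
$$h(p+q)\ge\tfrac15\|p-q\|\qquad(p,q\in P).\tag{6.1}$$

Let $U=\{h>0\}$ and $K=U\cup\mathbb R_+P$. We have $U+K\subset U$, and by (6.1) a positive combination of two distinct points of $P$ lies in $U$. Hence $K$ is a cone, and its faces are $K$, the rays $\mathbb R_+p_\sigma$, and $\{0\}$. Each ray is exposed by the corresponding $u_\sigma^*$, and $\{0\}$ is exposed by $u_\sigma^*+u_\tau^*$ for $\sigma\ne\tau$. By Lemma 2.4(ii), $K$ is admissible.

Define $\psi$ by (5.1) for the single face $K$. Put $\varphi=\psi$ on $U=\operatorname{ri}K$ and $\varphi=0$ on $\mathbb R_+P$. Condition (B) holds because chains of faces are finite. Condition (A) is immediate for rays, for $\{0\}$, and for $u^*=0$. By Lemma 5.3, it remains to check (A) on $P$ when $F=K$ and $u^*\ne0$.

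If $u^*>0$ on $P$, compactness suffices. Otherwise take $p\in P$ with $u^*(p)=0$, so that $x^*(p)\le0$. For $q\in P$, (6.1) shows that the open ball with center $p+q$ and radius $\|p-q\|/10$ lies in $K$. Therefore
$$u^*(q)=u^*(p+q)\ge\tfrac1{10}\|u^*\|\|p-q\|,\qquad x^*(q)\le\|x^*\|\|p-q\|.$$
Thus $x^*-\lambda u^*\le0$ on $P$ for $\lambda\ge10\|x^*\|/\|u^*\|$.

By Lemma 5.2, $S_\varphi$ is an HB function. The closed span of $P$ is separable and contains continuum many exposed rays of its domain. □

The restriction to finitely exposed faces is needed even in Hilbert space.

**THEOREM 6.2.** *On every infinite-dimensional separable Banach space there is an HB function whose domain has continuum many faces.*

*Proof.* By Markushevich's theorem [9, section 1.f], there is a biorthogonal system $(e_n,e_n^*)_{n\ge0}$ whose functionals separate points. Scale it so that $\|e_n\|\le2^{-n}$. For a binary sequence $s$ of finite length $n\ge0$, put
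$$H_s=\{x:e_j^*(x)=s_je_0^*(x),\ 1\le j\le n\},\qquad U_s=\{x\in H_s:0<e_{n+1}^*(x)<e_0^*(x)\}.$$
For an infinite binary sequence $\sigma$, put $p_\sigma=e_0+\sum_{n\ge1}\sigma_ne_n$ and $U_\sigma=\{tp_\sigma:t>0\}$.

These sets $U_s$ are pairwise disjoint. For all finite or infinite $s,s'$, inspection of the first coordinate after $s\wedge s'$ gives
$$U_s+U_{s'}\subset U_{s\wedge s'}.$$
Hence $K=\{0\}\cup\bigcup_sU_s$ is a cone, and each $G_s=\{0\}\cup\bigcup_{s'\succeq s}U_{s'}$ is a face with relative interior $U_s$. For finite $s$, the face $G_s$ equals $K\cap H_s$ and spans $H_s$.

Given a nonzero face $F$, the set of $s$ with $F\cap U_s\ne\emptyset$ is closed under $\wedge$. It therefore has a least element $s$, and $F=G_s$. Thus $K$ has continuum many faces, and it is admissible by Lemma 2.4(ii).

Define $\psi$ using the countably many faces $G_s$ with $s$ finite. Put $\varphi=\psi$ on their relative interiors and $\varphi=0$ on the rays $\mathbb R_+p_\sigma$.

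If $s$ has finite length $n$, a functional $u^*$ that is nonnegative on $U_s$ has the form
$$u^*|_{H_s}=a\,e_{n+1}^*+b\,(e_0^*-e_{n+1}^*),\qquad a,b\ge0.\tag{6.2}$$
It takes only the values $a$ and $b$ on the bounded set $\{p_\sigma:s\preceq\sigma\}$. So (A) for $F=G_s$ holds at these points, and Lemma 5.3 handles the remaining nonzero points outside their rays. For rays and for $\{0\}$, (A) is immediate. By Lemma 5.2, $S_\varphi$ satisfies $(E_M)$ whenever a reduction of $M$ is finite.

Suppose that a reduction of $M$ is infinite. If $Y_n=H_s$, the coefficients of $u_n^*$ in (6.2) are not both zero. They are not both positive either, since the next face would then be $\{0\}$ and the reduction would stop. So $Y_{n+1}$ is $H_{s0}$ or $H_{s1}$. By induction, for some $\sigma$,
$$M\subset\bigcap_nH_{\sigma|n}=\mathbb Rp_\sigma.$$
If $M=\{0\}$, the zero functional is a dominated extension. Otherwise $\ell\le S_\varphi|_M$ gives $\ell(p_\sigma)\le0$. Since $e_0^*\ge0$ on $K$, the functional $\ell(p_\sigma)e_0^*$ is a dominated extension of $\ell$. Hence $S_\varphi$ is an HB function. □
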